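# Limits of Inference of Large Random Kronecker Graphs with Mismatched Vertices

Claude

*Autonomous unpublished manuscript*

## Abstract

The random Kronecker graph model describes a network of $N$ vertices by an $m\times m$ initiator. Liao, Xia, Niu and Xiao estimate the initiator of a dense Kronecker graph by permuted linear regression, assuming that the number $s$ of mislabeled vertices is much smaller than $N$. We determine how far this assumption can be relaxed. For every $m\ge3$, uniformly consistent estimation in their regime is possible **if and only if**
$$N-s\;\gg\;\frac{N\log\log N}{\log N}.$$
At or below this order, we construct two non-isomorphic initiators whose graphs are asymptotically indistinguishable in total variation. Above it, a "scan-and-count" estimator is consistent for all initiators and all permutations. A polynomial-time version succeeds when $N-s\ge N/(\log N)^{\beta}$ with $\beta<1/2$. For $m=2$ no correct labels are needed, and the minimax error is of order $1/\log N$ once $s\ge 7N/8$.

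## 1 Introduction

Large networks are often summarized by fitting a random graph model with few parameters. In the Kronecker model [2], each vertex carries a word of $K$ digits. The probability of an edge is a product of $K$ entries of a small initiator matrix, one for each digit. Fitting the initiator is a regression problem when the words are known, but usually they are known only up to a permutation of the vertices.

Liao et al. [1] study this problem for dense graphs close to the Erdős–Rényi model. They show that the adjacency is a signal of rank $O(\log N)$ plus noise, denoise it, and solve a permuted linear regression. The last step assumes that the permutation moves $s\ll N$ vertices. It comes with no error bound, and its accuracy in their experiments degrades as $s$ grows.

This raises two questions: (i) can another estimator tolerate many more mismatches; and (ii) can the assumption be dropped altogether?

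### 1.1 Our Approach and Contribution

For $m\ge3$, the answers are yes to (i) and no to (ii), and we locate the boundary. Precisely,

1. we show in Theorem 1 that the critical number of correctly labeled vertices is of order $N\log\log N/\log N$;
2. we construct in Theorem 2 a random permutation that has this many fixed points and still hides the initiator from every test;
3. we give in Algorithm 1 an estimator that attains the threshold, and in Theorem 3 a polynomial-time version that tolerates a $1-o(1)$ fraction of mismatches;
4. we find in Theorem 4 the minimax rate in the exceptional case $m=2$.

### 1.2 Related Work

**Kronecker graph inference.** Besides [1], the standard estimators are KronFit [2] and the moment method of [3]. Later work treats the identifiability of degree distributions [4] and extends [1] to tensors [5]. We know of no earlier minimax bound for the initiator in terms of $s$, and of no consistency guarantee when most labels are adversarial.

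**Mismatched data.** Regression with sparse mismatches is analyzed in [6], and thresholds for recovering an arbitrary permutation are found in [7]. There the permutation acts on the samples, whereas here it acts on both indices of a matrix. Dan [8] shows that tree counts in unaligned graphs miss degree-preserving perturbations of a regular model. We get around this obstacle by counting trees with weights learned from the correct labels.

**Spiked random matrices.** El Alaoui, Krzakala and Jordan [9] use Talagrand's cavity method to compute the Kullback–Leibler (KL) divergence of a rank-one spiked Wigner model from noise, up to $o(1)$. Likelihood ratios for fixed rank are studied in [10], and the leading-order free energy for growing rank in [11]. Our Lemma 7 adapts the method of [9] to rank of order $\log N$, with rows that are neither independent nor identically distributed.

**Borrowed tools.** Our estimator uses submatrix scanning [12], graph cloning [13], the Nyström formula [14], subgraph moments [15, 16] and subspace enumeration [17].

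### 1.3 Notations and Organization of the Paper

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|_2$ for the spectral norm. Positive constants $c,C$ depend only on the fixed parameters $m,\bar p,B$ below, and may change from line to line. The notation $\tilde O(\cdot)$ hides powers of $\log N$. All statements are for $N$ large. A random matrix $Z$ is *subgaussian* if $\mathbb Ee^{\langle H,Z\rangle}\le e^{C\|H\|^2}$ for all $H$.

Section 2 gives the model and Section 3 the results. Section 4 discusses their scope, and Section 5 concludes. The proofs are in the appendices.

## 2 System Model and Preliminaries

Let $N=m^K$ and identify the vertices with $\Omega=\mathbb Z_m^K$.

**Definition 1** (Permuted Kronecker graph). Given an initiator $P_1\in(0,1)^{m\times m}$ and a permutation $\pi$ of $\Omega$, the adjacency $A$ has independent entries
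$$A_{ij}\sim{\rm Bern}\Big(\prod_{\ell=1}^KP_1\big(\pi(i)_\ell,\pi(j)_\ell\big)\Big),\qquad i,j\in\Omega .$$
We call $\pi(i)$ the *word* of vertex $i$.

We use the scaling of [1, Assumption 1 and Theorem 1], with parameters centered as in [1, Proposition 2].

**Assumption 1** (Dense regime). The numbers $m\ge2$, $\bar p\in(0,1)$ and $B>0$ are fixed, $p=\bar p^{1/K}$, and
$$P_1(u,v)=p+\frac{X_{uv}}{\sqrt N},\qquad X\in\mathcal X=\Big\{X:\ \sum_{u,v}X_{uv}=0,\ \max_{u,v}|X_{uv}|\le B\Big\}.$$
The law of $A$ is denoted by $\mathbb P_{X,\pi}$.

Renaming the $m$ symbols by $\omega\in S_m$ turns $X$ into an isomorphic parameter $X^\omega$. We therefore measure error by ${\rm dist}(X,X')=\min_\omega\|X^\omega-X'\|$.

**Definition 2** (Minimax risk). Let $\mathcal P(s)$ be the set of permutations that move at most $s$ vertices, and set
$$\mathcal R(s)=\inf_{\hat X}\ \sup_{X\in\mathcal X,\ \pi\in\mathcal P(s)}\mathbb E_{X,\pi}\,{\rm dist}(\hat X,X).$$
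Estimators may be randomized and may use $s$. They are not told which vertices are fixed.

The set $\mathcal P(s)$ is the constraint set of the permuted regression in [1]. Throughout,
$$n=N-s,\qquad \epsilon=\frac nN,\qquad L=\log\frac e\epsilon,\qquad \delta=\sqrt{\frac{L}{\epsilon K}},$$
with $\delta=\infty$ if $s=N$.

**Remark 1** (Meaning of $\delta$). Specifying the set of fixed points costs about $L$ nats per fixed point. The subgraph they induce carries information of order $\epsilon K$ per vertex. Thus $\delta^2$ is the ratio of these two quantities. Note that $\delta\to0$ if and only if $\epsilon K/\log K\to\infty$.

## 3 Main Results

### 3.1 The threshold for consistent inference

**Theorem 1** (Number of correct labels needed). *Under Assumption 1, let $m\ge3$ and $d=2\cdot m!$.*

*(i) If $\epsilon\le1/(2m^2)$, then $\mathcal R(s)\ge c\min(1,\delta)$.*

*(ii) For every $s$, $\mathcal R(s)\le C\delta^{1/(d(d+1))}$.*

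*Consequently, $\mathcal R(s)\to0$ if and only if*
$$\frac{(N-s)\log N}{N\log\log N}\to\infty .$$

Item (i) is proved in Appendix B.1 and Item (ii) in Appendix B.2. For the last assertion, note that if $\delta$ stays away from zero along a subsequence, then $\epsilon\to0$ along it, so Item (i) applies.

Item (i) also shows that the error is at least of order $(\log N)^{-1/2}$ even when a small constant fraction of the labels is correct.

### 3.2 Kronecker lower bound with hidden fixed points

Call $v\in\mathbb R^m$ *standardized* if $\sum_uv(u)=0$ and $\sum_uv(u)^2=m$. Put $\epsilon_0=\max(\epsilon,(\log K)/K)$. For a law $\mu$ on permutations, write $\mathbb P_{X,\mu}=\int\mathbb P_{X,\pi}\,d\mu(\pi)$.

**Theorem 2** (Indistinguishable initiators). *Let $m\ge2$, $\epsilon\le1/(2m^2)$ and $0\le\lambda\le c\min(1,\delta)$. There are a law $\mu$ on $\mathcal P(s)$ and a law $\mathbb Q_\lambda$ on graphs such that, for every standardized $v$ and $X=p\lambda vv^{\sf T}$,*
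$${\rm TV}(\mathbb P_{X,\mu},\mathbb Q_\lambda)\le C\lambda^2\epsilon_0^2K+o(1).$$
*Moreover, $\mathbb Q_0$ is the Erdős–Rényi law, and ${\rm KL}(\mathbb Q_\lambda\|\mathbb Q_0)\le C\lambda^2K^2+o(1)$.*

The point is that $\mathbb Q_\lambda$ does not depend on $v$. Since
$$\min(1,\delta^2)\asymp\frac{\log(1/\epsilon_0)}{\epsilon_0K},\tag{1}$$
the total variation bound tends to zero whenever $\epsilon\to0$. This gives the following example.

**Corollary 1** (An explicit pair). *Let $m=3$ and $N-s=O(N\log\log N/\log N)$. For every sufficiently small fixed $\theta>0$, the parameters*
$$X=\theta\begin{pmatrix}3&-3&0\\-3&3&0\\0&0&0\end{pmatrix},\qquad X'=\theta\begin{pmatrix}1&1&-2\\1&1&-2\\-2&-2&4\end{pmatrix}$$
*satisfy ${\rm TV}(\mathbb P_{X,\mu},\mathbb P_{X',\mu})\to0$ for some law $\mu$ on $\mathcal P(s)$.*

The law $\mu$ accompanies the fixed points by vertices whose digits are all shifted by the same amount. These cancel the bias that the fixed points would create in linear statistics. We then show that the resulting model is close to a randomly rotated one, in which the shape of $v$ is erased.

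### 3.3 Kronecker inference via scanning and counting

A natural estimator searches for the vertex subset on which the regression explains the most signal. The mislabeled vertices may form decoy subsets, so the selected subset need not consist of fixed points. We use it only to build weights for subgraph counts.

Fix $\phi:\mathbb Z_m\to\mathbb R^{m-1}$ with mean zero and identity covariance under the uniform law. Each $X\in\mathcal X$ decomposes as
$$X_{uv}=\phi(u)^{\sf T}W\phi(v)+a(u)+b(v),$$
with $a,b$ centered. Let $\Phi(x)=(\phi(x_\ell))_{\ell\le K}$. Bold letters denote block-diagonal lifts, as in $\mathbf W=I_K\otimes W$. The signal matrix of [1] is a multiple of
$$S_{ij}=\sum_\ell X_{\pi(i)_\ell\pi(j)_\ell}=\Phi(\pi(i))^{\sf T}\mathbf W\Phi(\pi(j))+\sum_\ell a(\pi(i)_\ell)+\sum_\ell b(\pi(j)_\ell).\tag{2}$$

For $T\subset\Omega$ of size $n$, let $\bar\Phi_T$ be the mean of $\Phi$ on $T$. Let $V_T$ be the matrix whose row $i$ is $(\Phi(i)-\bar\Phi_T)^{\sf T}/n$ for $i\in T$, and zero otherwise.

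**Definition 3** (Cumulant densities). Let $F$ be a directed multigraph, with loops allowed and no isolated vertices. Give each edge $e=(e^-,e^+)$ a kernel $k_e$ on a common finite set, and put
$$\hom(F)=\mathbb E\prod_ek_e(x_{e^-},x_{e^+}),$$
where the vertices receive independent uniform points.

A *splitting* $\sigma=(\sigma_w)$ partitions the half-edges at each vertex $w$. The graph $F^\sigma$ has one vertex for each part. Set
$${\rm cum}(F)=\sum_\sigma\hom(F^\sigma)\prod_w(-1)^{|\sigma_w|-1}(|\sigma_w|-1)!.$$
We write $\hom(F;X)$ and ${\rm cum}(F;X)$ when all edges carry the kernel $X$ on $\mathbb Z_m$.

> **Algorithm 1: Scan-and-count.**
>
> **Input:** $A$, $s$, and $\tau=\delta^{1/(d+1)}$.
>
> 1. **Split** $A$ into two noisy copies $Y,Y'$ of $S$, as in Appendix B.2.1.
> 2. **Scan.** Let $\hat W(T,T')$ be the average of the $K$ diagonal blocks of $V_T^{\sf T}YV_{T'}$. Choose sets $T,T'$ of size $n$ that maximize $\|\hat W(T,T')\|$.
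> 3. Let $G$ be the pseudoinverse of $\hat W(T,T')$ after its singular values below $\tau$ are set to zero. Put $H=V_{T'}\mathbf GV_T^{\sf T}$.
> 4. **Count.** For each connected $F$ with at most $d$ edges, put $S$ on a spanning tree and $SHS$ on the other edges. Estimate ${\rm cum}(F)$ by weighted forest counts in $Y'$, as in Appendix B.2.3. Call the result $\hat c_F$.
> 5. **Return** a minimizer $\hat X$ of $\max_F|{\rm cum}(F;\hat X)-\hat c_F/K|$ over a $1/K$-net of $\mathcal X$.

This estimator gives Theorem 1(ii), and it does not use $\bar p$. Only the scan takes more than polynomial time. It can be approximated efficiently when $\epsilon$ is somewhat larger, as proved in Appendix B.3.

**Theorem 3** (Polynomial time). *Fix $\beta\in(0,1/2)$ and let $\epsilon\ge K^{-\beta}$. A randomized estimator running in time polynomial in $N$ has expected error $o(1)$, uniformly over $\mathcal X\times\mathcal P(s)$.*

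### 3.4 The case of two symbols

For $m=2$ there is only one standardized vector up to sign, and the threshold disappears. The next result is proved in Appendix B.4.

**Theorem 4** (Minimax rate for $m=2$). *If $m=2$, then $\mathcal R(s)\le C/\log N$ for all $s$, by a polynomial-time estimator. If also $s\ge7N/8$, then $\mathcal R(s)\ge c/\log N$.*

## 4 Discussions

**Remark 2** (The hard graphs are far from Erdős–Rényi). In Corollary 1, the expected number of loops is $({\rm tr}P_1)^K$. It exceeds $N\bar p$ by order $K\sqrt N$, while the standard deviation is $O(\sqrt N)$. Both graphs are therefore easy to tell apart from an Erdős–Rényi graph of the same density, although no test separates them from each other.

**Remark 3** (Scope). The threshold is a worst-case statement. The hard initiators have constant expected degrees and a small signal, and the hard permutation is specially designed. Particular initiators may be estimable from fewer correct labels.

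## 5 Conclusion

For $m\ge3$, the sparsity assumption $s\ll N$ of [1] can be weakened to $N-s\gg N\log\log N/\log N$, and no further. Two questions remain open. The bounds of Theorem 1 agree on the threshold but not on the exponent of $\delta$. Also, we do not know whether polynomial time suffices when $N-s$ lies between the threshold and $N/\sqrt{\log N}$.

## A Useful Lemmas

**Lemma 1** ([18, Theorem 1.1]). *Let $\pi$ be a uniform bijection from an index set onto a finite set $T$, and let $f_i\ge0$. Then*
$$\mathbb E\prod_if_i(\pi(i))\le\prod_i\big(\mathbb E_{x\in T}f_i(x)^2\big)^{1/2}.$$

**Lemma 2** (Hypercontractivity, [19, Chapter 10]). *Let $\zeta:\Omega\to\mathbb R$ be a sum of functions of at most two digits each. Under the uniform law, $\|\zeta\|_{L^r}\le Cr\|\zeta\|_{L^2}$ for $r\ge2$. Hence $\mathbb E\zeta^2=O(1)$ implies $\mathbb Ee^{|\zeta|/C}\le2$.*

**Lemma 3** ([20]). *If $Z$ has independent centered entries, then*
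$$\mathbb E\|Z\|_2\le C\Big[\max_i\Big(\sum_j\mathbb EZ_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EZ_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EZ_{ij}^4\Big)^{1/4}\Big].$$

The next lemma collects standard facts on an observation $Y=\Psi(U)+Z$, with $\Psi$ bounded and $Z$ standard Gaussian. *Replicas* $U^1,U^2,\dots$ are conditionally independent draws from the law of $U$ given $Y$. We write $\nu$ for their joint law, averaged over $Y$. In contrast, $U'$ denotes an independent copy of $U$.

**Lemma 4.** *(i) For an event $E$ of two replicas, $\nu(E)^2\le\mathbb E[1_E(U,U')e^{\langle\Psi(U),\Psi(U')\rangle}]$.*

*(ii) Let $\Psi=(\Psi_0,\sqrt u\,\Psi_1)$ and $h_{ij}=\langle\Psi_1(U^i),\Psi_1(U^j)\rangle$. Then $\partial_u{\rm KL}(Y\|Z)=\nu_u(h_{12})/2$. For a bounded function $f$ of $r$ replicas,*
$$\partial_u\nu_u(f)=\nu_u\Big(f\Big[\sum_{i<j\le r}h_{ij}-(r-1)\sum_{i\le r}h_{i,r+1}+\binom r2h_{r+1,r+2}\Big]\Big).$$

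*Proof.* Put $\Lambda_U=e^{\langle\Psi(U),Z\rangle-\|\Psi(U)\|^2/2}$ and $\Lambda=\mathbb E_U\Lambda_U$. Then ${\rm KL}(Y\|Z)=\mathbb E_Z\Lambda\log\Lambda$ and
$$\nu(f)=\mathbb E_Z\big[\Lambda^{1-r}\,\mathbb E(f\Lambda_{U^1}\cdots\Lambda_{U^r})\big],$$
where the inner expectation is over independent copies of $U$.

For (i), the variable $\Lambda_E=\mathbb E_{U,U'}[1_E\Lambda_U\Lambda_{U'}]$ is at most $\Lambda^2$. Hence $\nu(E)\le\mathbb E_Z\sqrt{\Lambda_E}\le\sqrt{\mathbb E_Z\Lambda_E}$, which is the claim.

For (ii), realize $\sqrt u$ times the second part of $Z$ as a Brownian motion $\mathcal B_u$. Then $d\Lambda_U=\Lambda_U\langle\Psi_1(U),d\mathcal B_u\rangle$. Itô's formula, applied to the two expressions above, gives both identities. ∎

## B Mathematical Proofs

### B.1 Proof of Theorem 2 and Theorem 1(i)

Fix a standardized $v$, and put $z(x)=(v(x_\ell))_{\ell\le K}\in\mathbb R^K$.

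#### B.1.1 The random permutation

Place the $K$ digit positions, row by row, in a $5\times\lceil K/5\rceil$ grid. Let $\mathcal C\subset\Omega$ be the subgroup of words of the form $(g_{{\rm col}(\ell)}+h_{{\rm row}(\ell)})_\ell$. Its size is $M\asymp N^{1/5}$. Call its cosets *blocks*. Each block is a union of $M/m$ *orbits* $\{x+u\mathbf 1:u\in\mathbb Z_m\}$.

For $x$ uniform in a block, any two digits are independent and uniform. So
$$\sum_{x\in\text{block}}z(x)=0,\qquad\sum_{x\in\text{block}}z(x)z(x)^{\sf T}=MI.\tag{3}$$
The digits in one grid row are mutually independent. Thus $z(x)$ is a sum of five subgaussian vectors, and is subgaussian by Hölder's inequality.

Let $k=\lceil2m\epsilon_0M\rceil\le M/m$ and $\eta=k/M\asymp\epsilon_0$. Draw $\pi$ independently in each block as follows.

1. Choose $k$ distinct orbits uniformly, and one uniform vertex in each. These vertices are the *anchors*.
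2. Give each anchor $i$ the word $i+u_i\mathbf 1$, with independent uniform $u_i\in\mathbb Z_m$.
3. Assign the unused words of the block to its other vertices by a uniform bijection.

The number of fixed anchors is ${\rm Bin}(\eta N,1/m)$, with mean at least $2\epsilon_0N$. So $\pi\in\mathcal P(s)$ with probability $1-o(1)$. Let $\mu$ be the law of $\pi$ conditioned on this event. At a cost of $o(1)$ in total variation, we work with the unconditioned law.

Let $U$ be the $N\times K$ matrix with rows $z_i=z(\pi(i))$. Its blocks $U_b$ are independent, and $U_b^{\sf T}U_b=MI$ by (3). They are centered, because adding $\mathbf 1$ to all words preserves the law of $\pi$.

Let $\bar U=OU$, where $O$ is block diagonal with independent Haar orthogonal blocks. The blocks of $\bar U$ are independent and uniform on $\{V:V^{\sf T}V=MI\}$. Hence **the law of $\bar U$ depends on neither $v$ nor $k$**.

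Define
$$R=\frac{U^{\sf T}U'}{\sqrt N},\qquad\Xi=\mathbb E\,{\rm vec}(R){\rm vec}(R)^{\sf T},\qquad\gamma=\frac{\log(1/\eta)}{\eta K},$$
and define $\bar R,\bar\Xi$ likewise from $\bar U$. We have $\eta K\ge1$ and $1/K\le\gamma\le1$. By (1), $\gamma\asymp\min(1,\delta^2)$.

#### B.1.2 Moments and tails of the overlap

Put $D_i=\frac1m\sum_uz(i+u\mathbf 1)z(i+u\mathbf 1)^{\sf T}-I$. Its diagonal vanishes. Its $(\ell,\ell')$ entry for $\ell\ne\ell'$ is a centered function of $i_\ell-i_{\ell'}$, bounded by one. For $i$ uniform in $\Omega$, entries indexed by different unordered pairs are therefore uncorrelated. So $\mathcal D=\mathbb E_i[D_i\otimes D_i]$ satisfies
$${\rm tr}\,\mathcal D=0,\qquad\|\mathcal D\|\le\sqrt2K.\tag{4}$$

**Lemma 5.** *We have $\mathbb Ez_iz_i^{\sf T}=I+\eta D_i+\tilde O(1/M)$, $\ \Xi=I+\eta^2\mathcal D+\tilde O(1/M)$, and $\bar\Xi=I$.*

*Proof.* Work in one block, and condition on its anchor set $\mathcal A$. By (3), the mean of $z_iz_i^{\sf T}$ is $I+D_i$ if $i\in\mathcal A$, and $I-(M-k)^{-1}\sum_{j\in\mathcal A}D_j$ otherwise. The probability $\mathbb P(i\notin\mathcal A,j\in\mathcal A)$ is the same for all $j$ outside the orbit of $i$, and the $D_j$ sum to zero over the block. Averaging over $\mathcal A$ proves the first claim.

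Now let $i\ne j$ lie in this block, and put $w=\sum_{l\in\mathcal A}z_l$. Given $\mathcal A$, this is a sum of independent centered vectors. The conditional mean of $z_iz_j^{\sf T}$ is:

- zero, if both vertices are anchors;
- $-(I+D_i)/(M-k)$, if only $i$ is an anchor;
- the mean of $\big(ww^{\sf T}-\sum_{x\text{ unused}}z(x)z(x)^{\sf T}\big)/\big((M-k)(M-k-1)\big)$, if neither is.

Each is $\tilde O(1/M)$. Across blocks the mean is zero. The second claim now follows from
$$\Xi=\frac1N\sum_{i,j}\mathbb E[z_iz_j^{\sf T}]\otimes\mathbb E[z_iz_j^{\sf T}].$$
The same formula gives the third claim, since the rows of $\bar U$ are uncorrelated with identity covariance. ∎

**Lemma 6.** *There is $c_0>0$ such that $\mathbb Ee^{c_0\gamma\|R\|^2}\le e^{CK^2}$. The same holds for $\bar R$.*

*Proof.* Write $U=U_{\rm a}+U_{\rm f}$, where $U_{\rm a}$ keeps the anchor rows and $U_{\rm f}$ keeps the other rows.

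*The matrix $U_{\rm f}$ is subgaussian.* It suffices to treat one block. Let $h_i$, $i\notin\mathcal A$, be test vectors with average $\bar h$. Condition on the anchors and their words. The unused words fill at least half of the block. So $z(x)$, for a uniform unused $x$, is subgaussian once its mean $-w/(M-k)$ is subtracted. Lemma 1 gives
$$\mathbb E\Big[e^{\sum_{i\notin\mathcal A}\langle h_i,z_i\rangle}\,\Big|\,\mathcal A,(u_i)\Big]\le e^{C\sum\|h_i\|^2}e^{-\langle\bar h,w\rangle}.$$
The anchors lie in disjoint orbits. By Hoeffding's lemma and (3),
$$\mathbb E[e^{-\langle\bar h,w\rangle}\mid\mathcal A]\le e^{M\|\bar h\|^2/2}\le e^{\sum\|h_i\|^2}.$$
This proves the claim. Taking $k=0$ and rotating shows that $\bar U$ is subgaussian too.

The matrices $U'$, $U_{\rm a}$ and $\bar U'$ have spectral norm at most $\sqrt N$. Hence $U_{\rm f}^{\sf T}U'/\sqrt N$, $U_{\rm a}^{\sf T}U'_{\rm f}/\sqrt N$ and $\bar R$ are subgaussian in dimension $K^2$. Each therefore satisfies $\mathbb Ee^{c\|\cdot\|^2}\le e^{CK^2}$. By Hölder's inequality, it remains to treat $R_{\rm a}=U_{\rm a}^{\sf T}U_{\rm a}'/\sqrt N$.

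*The anchor overlap.* Now let $\mathcal A,\mathcal A'$ denote the full anchor sets. Fix $H$ with $\|H\|=1$, and put
$$q_i=\max_{u,u'}|z(i+u\mathbf 1)^{\sf T}Hz(i+u'\mathbf 1)|.$$
The diagonal of $H$ contributes at most $m\sqrt K$, and Lemma 2 applies to the rest. So $q_i\le m\sqrt K+\zeta_i$, where $\zeta_i\ge0$ and $\mathbb E_ie^{\zeta_i/C}\le2$. By Cauchy–Schwarz and $\eta K\ge1$, we have deterministically
$$|\langle H,R_{\rm a}\rangle|\le N^{-1/2}\sum_{i\in\mathcal A}q_i\le C\eta\sqrt{KN}.\tag{5}$$

Given $\mathcal A$ and $\mathcal A'$, the variable $\sqrt N\langle H,R_{\rm a}\rangle$ is a sum over $i\in\mathcal A\cap\mathcal A'$ of independent centered terms bounded by $q_i$. Also, $\mathbb P(J\subset\mathcal A)\le\eta^{|J|}$ for every vertex set $J$. Let $0\le\theta\le\log(1/\eta)/(2m\sqrt K)$, so that $\theta=o(1)$. Expanding the product below gives
$$\mathbb Ee^{\theta\sqrt N\langle H,R_{\rm a}\rangle}\le\mathbb E\prod_{i\in\mathcal A\cap\mathcal A'}(1+\theta^2q_i^2e^{\theta q_i})\le\exp\Big(\eta^2\theta^2\sum_iq_i^2e^{\theta q_i}\Big)\le e^{CN\eta^{3/2}K\theta^2}.$$

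For $0\le y\le C\eta\sqrt{KN}$, the choice $\theta=c_1\gamma y/\sqrt N$ is admissible if $c_1$ is small. Since $\eta^{3/2}K\gamma=\sqrt\eta\log(1/\eta)\le1$, Chernoff's bound gives, for small $c_1$,
$$\mathbb P(\langle H,R_{\rm a}\rangle>y)\le e^{-c_1\gamma y^2/2}.$$
By (5), this holds for all $y\ge0$. A $1/2$-net of the unit sphere yields $\mathbb P(\|R_{\rm a}\|>2y)\le5^{K^2}e^{-c_1\gamma y^2/2}$. Integrating this tail completes the proof. ∎

#### B.1.3 A Gaussian model

Let $Z$ be an $N\times N$ standard Gaussian matrix. Let $\mathsf P_t$ be the law of $Y=\sqrt{t/N}\,UU^{\sf T}+Z$, and define $\bar{\mathsf P}_t$ likewise from $\bar U$. Their divergences from pure noise may be of order $K^2$, and we need them up to $o(1)$.

**Lemma 7.** *For $0\le t\le c\gamma$,*
$${\rm KL}(\mathsf P_t\|\mathsf P_0)=-\tfrac14\log\det(I-2t\Xi)+\tilde O(N^{-1/10}).$$
*The same holds for $\bar{\mathsf P}_t$ with $\bar\Xi$.*

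*Proof.* The argument is the same in both cases. By Lemma 5 and (4), we may assume $4t\le c_0\gamma$ and $t\|\Xi\|_2\le1/4$. View overlaps as vectors in $\mathbb R^{K^2}$. Let $\Gamma=\nu(RR^{\sf T})$, where $R$ is now the overlap of two replicas. By Lemma 4(ii),
$$\partial_t{\rm KL}(\mathsf P_t\|\mathsf P_0)=\tfrac12{\rm tr}\,\Gamma.\tag{6}$$

Fix a block $b$ and write $R=R^-+r$, where $r$ is the contribution of $b$. Then $\|r\|\le\rho:=M\sqrt{K/N}$. Multiply by $\sqrt u$, $u\in[0,1]$, each signal entry whose row or column lies in $b$. Call the resulting replica law $\nu_u$, so that $\nu_1=\nu$. Two signals now have inner product
$$t\|R^-\|^2+uh\le2t\|R\|^2+1,\qquad\text{where } h=t\big(2\langle r,R^-\rangle+\|r\|^2\big).$$
Lemma 4(i), Cauchy–Schwarz and Lemma 6 give
$$\nu_u(E)\le e^{CK^2}\,\mathbb P\big((U,U')\in E\big)^{1/4}.\tag{7}$$
Using Lemma 6 again, $\nu_u(\|R\|>y)\le e^{CK^2-c_0\gamma y^2/4}$. So every fixed moment of $\|R\|$ under $\nu_u$ is $\tilde O(1)$, uniformly in $u$ and $t$.

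Each derivative in Lemma 4(ii) brings a factor $h$, which has size $\tilde O(\rho)$ in every fixed moment. Taylor's formula and Hölder's inequality therefore give
$$\nu_1(rR^{\sf T})=\nu_0(rR^{\sf T})+\nu_0\big(r(R^-)^{\sf T}[h_{12}-h_{13}-h_{23}+h_{34}]\big)+\tilde O(\rho^3).$$

Under $\nu_0$, the $b$-blocks of the replicas are independent copies of $U_b$, independent of all other blocks. They are centered, and $r$ is bilinear in $(U_b^1,U_b^2)$. So the first term equals $\Xi_b:=\mathbb E\,rr^{\sf T}$, and the terms with $h_{13},h_{23},h_{34}$ vanish. The term with $h_{12}$ equals
$$2t\,\Xi_b\,\nu_0(R^-(R^-)^{\sf T})+\tilde O(\rho^3).$$
One more use of Lemma 4(ii) gives $\nu_0(R^-(R^-)^{\sf T})=\Gamma+\tilde O(\rho)$.

Now sum over the $N/M$ blocks. Since $\sum_b\Xi_b=\Xi$ and $(N/M)\rho^3=\tilde O(N^{-1/10})$, we obtain
$$\Gamma=\Xi+2t\,\Xi\,\Gamma+\tilde O(N^{-1/10}).$$
Thus $\Gamma=(I-2t\Xi)^{-1}\Xi+\tilde O(N^{-1/10})$. Integrating (6) proves the lemma. ∎

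The law $\bar{\mathsf P}_t$ is that of $OYO^{\sf T}$ with $Y\sim\mathsf P_t$. Its density with respect to $\mathsf P_0$ is invariant under these conjugations. The logarithm of that density therefore has the same mean under $\mathsf P_t$ and $\bar{\mathsf P}_t$. Hence
$$\begin{aligned}{\rm KL}(\mathsf P_t\|\bar{\mathsf P}_t)&={\rm KL}(\mathsf P_t\|\mathsf P_0)-{\rm KL}(\bar{\mathsf P}_t\|\mathsf P_0)\\&=-\tfrac14\log\det\Big(I-\frac{2t\eta^2}{1-2t}\mathcal D\Big)+o(1)\le Ct^2\eta^4K^2+o(1).\end{aligned}\tag{8}$$
The last step uses (4), together with $t\eta^2K\le c\eta\log(1/\eta)\le c$.

#### B.1.4 Back to the Kronecker graph

Let $U_2$ have rows $(z_{i\ell}z_{i\ell'})_{\ell<\ell'}$. For $X=p\lambda vv^{\sf T}$, the edge probabilities are
$$\bar p\Big(1+\frac{\lambda}{\sqrt N}(UU^{\sf T})_{ij}+\frac{\lambda^2}N(U_2U_2^{\sf T})_{ij}\Big)+\tilde O(N^{-3/2}).\tag{9}$$
The quadratic term is too large to discard entry by entry, so we keep it as a second observation.

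Put $\kappa=\min(\bar p,1-\bar p)$, $\alpha=2\bar p/(\kappa\,{\rm erf}'(0))$ and $t=\alpha^2\lambda^2$. The hypothesis on $\lambda$ ensures $t\le c\gamma$. Along with $Y$, observe
$$\tilde Y=\alpha\lambda^2U_2U_2^{\sf T}/N+\tilde Z,$$
where $\tilde Z$ is an independent copy of $Z$. From these two matrices, draw each edge with probability $\bar p+\kappa\,{\rm sign}(Y_{ij}+\tilde Y_{ij})$.

If $Y_{ij}+\tilde Y_{ij}$ has mean $y$, then its sign has mean ${\rm erf}(y/2)$. Given $\pi$, the simulated edges are thus independent, and their probabilities agree with (9) up to $\tilde O(N^{-3/2})$. Summing over the $N^2$ entries, the KL divergence between the true and simulated graphs is $\tilde O(1/N)$.

Define $\mathbb Q_\lambda$ by applying the same simulation to $\bar{\mathsf P}_t\otimes\mathsf P_0$. It does not depend on $v$, and $\mathbb Q_0$ is Erdős–Rényi. By Lemma 7, ${\rm KL}(\mathbb Q_\lambda\|\mathbb Q_0)\le CtK^2+o(1)$.

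It remains to compare $(Y,\tilde Y)$ with $(Y,\tilde Z)$. Put $R_2=U_2^{\sf T}U_2'/N$. Apply ${\rm KL}\le\log(1+\chi^2)$ conditionally on $Y$, and then Jensen's inequality:
$${\rm KL}\big((Y,\tilde Y)\,\|\,(Y,\tilde Z)\big)\le\log\nu\big(e^{\alpha^2\lambda^4\|R_2\|^2}\big).\tag{10}$$
Here the replicas are drawn given $Y$ alone.

For independent $U,U'$, Lemma 5 and the uncorrelated entries of $D_i$ give $\|\mathbb ER_2\|\le\eta^2K+o(1)$. Moreover, $R_2$ is a sum of $N/M$ independent terms of size $\tilde O(M/N)$. By Hoeffding's inequality,
$$\mathbb P(\|R_2-\mathbb ER_2\|>N^{-1/5})\le e^{-N^{1/3}}.$$
By (7) and the deterministic bound $\|R_2\|\le CK^2$, this event contributes $o(1)$ to the expectation in (10). Hence (10) is at most $C\lambda^4\eta^4K^2+o(1)$.

Together with (8), Pinsker's inequality and data processing, this proves Theorem 2. ∎

For Theorem 1(i), take standardized vectors $v\propto(1,-1,0,\dots,0)$ and $v'\propto(1,1,-2,0,\dots,0)$. Their supports have different sizes, so the corresponding parameters satisfy ${\rm dist}(X,X')\ge c\lambda$. Choose $\lambda$ to be a small constant multiple of $\min(1,\delta)$. Then $X,X'\in\mathcal X$, and Theorem 2 with (1) gives ${\rm TV}(\mathbb P_{X,\mu},\mathbb P_{X',\mu})\le1/2$. Le Cam's two-point bound gives $\mathcal R(s)\ge{\rm dist}(X,X')/4$. ∎

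### B.2 Proof of Theorem 1(ii)

We may assume $\delta\le1$. Then $\epsilon\ge1/K$. Since $L^j\le C_j/\epsilon$, we have
$$L^j/K\le C_j\delta^2\quad\text{for each fixed }j.\tag{11}$$

#### B.2.1 Splitting the graph

Let $q$ be the edge density of $A$, rounded to the nearest multiple of $N^{-3/4}$. If $q\notin(0,1)$, return zero. The density has mean $\bar p$, because $X$ is centered, and variance $O(N^{-2})$. So with probability $1-O(N^{-1/2})$, $q$ is one of at most three deterministic numbers within $N^{-3/4}$ of $\bar p$. Summing the risks over these values, it suffices to treat a deterministic such $q$.

Independently for each $(i,j)$, draw $(\sigma,\sigma')\in\{\pm1\}^2$ with probabilities $\frac14\big(1+(\sigma+\sigma')(A_{ij}-q)/2\big)$. Set
$$(Y_{ij},Y'_{ij})=2\sqrt N\,q^{1/K-1}(\sigma,\sigma').$$
Let $\Delta=\mathbb EA_{ij}-q=p^{K-1}S_{ij}/\sqrt N+O(N^{-3/4})$. Then $\mathbb E\sigma=\Delta/2$ and $\mathbb E[\sigma'\mid\sigma]=\Delta/(2+\sigma\Delta)$.

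Thus $Y$ has independent entries of size $O(\sqrt N)$ and mean $S_{ij}+O(N^{-1/4})$. **The same is true of $Y'$ conditionally on $Y$.**

#### B.2.2 The scan

Let $\Sigma_T$ be the covariance of $\Phi$ on a set $T$ of size $n$. For a matrix $J$ with $\|J\|=1$, Lemma 2 applies to $\zeta=\Phi^{\sf T}J\Phi-{\rm tr}J$. By Jensen's inequality,
$$e^{\mathbb E_T\zeta/C}\le\mathbb E_Te^{\zeta/C}\le2/\epsilon.$$
So $\|\mathbb E_T\Phi\Phi^{\sf T}-I\|\le CL$. This implies $\|\bar\Phi_T\|^2\le CL$, and hence
$$\|\Sigma_T-I\|\le CL\quad\text{for every }T.\tag{12}$$

Let $Q_T$ be the cross-covariance of $\Phi(\pi(i))$ and $\Phi(i)$ over $i\in T$. The columns of $V_T$ sum to zero, so (2) gives $V_T^{\sf T}SV_{T'}=Q_T^{\sf T}\mathbf WQ_{T'}$. Like any cross-covariance, $Q_T$ factors as $\Sigma_{\pi(T)}^{1/2}Q_T^0\Sigma_T^{1/2}$ with $\|Q_T^0\|_2\le1$. By (12),
$$\|Q_T-Q_T^0\|\le CL^2.\tag{13}$$

Let $O$ be an $(m-1)\times(m-1)$ matrix with $\|O\|=1$. Then $\langle\hat W(T,T'),O\rangle=K^{-1}\langle Y,V_T\mathbf OV_{T'}^{\sf T}\rangle$, and
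$$\|V_T\mathbf OV_{T'}^{\sf T}\|^2\le\|\Sigma_T\|\,\|\Sigma_{T'}\|/n^2\le CK/n^2.$$
By Hoeffding's inequality, this statistic deviates from its mean by $y$ with probability at most $2e^{-cy^2n\epsilon K}$. There are at most $e^{2nL}$ pairs $(T,T')$. Take $y=C\delta$, and let $O$ run over a basis. With probability at least $1-e^{-n}$, for all $T,T'$ and all unit $O$,
$$\begin{aligned}\langle\hat W(T,T'),O\rangle&=K^{-1}\langle Q_T^{\sf T}\mathbf WQ_{T'},\mathbf O\rangle+O(\delta)\\&=K^{-1}\langle (Q_T^0)^{\sf T}\mathbf WQ^0_{T'},\mathbf O\rangle+O(\delta).\end{aligned}\tag{14}$$
The second line uses (11) and (13). We work on this event from now on.

If $T=T'$ consists of fixed points, then $Q_T=\Sigma_T$, and so $\hat W(T,T)=W+O(\delta)$. The selected pair therefore satisfies
$$\|W\|-C\delta\le\|\hat W\|\le C.\tag{15}$$
For that pair, write $Q=Q_T^0$ and $Q'=Q_{T'}^0$. Taking $O$ proportional to $\hat W$ in (14) gives
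$$2\langle Q^{\sf T}\mathbf WQ',\hat{\mathbf W}\rangle\ge\|\mathbf W\|^2+\|\hat{\mathbf W}\|^2-CK\delta.$$
Now expand squares, using that $Q$ and $Q'$ are contractions. Each of
$$E_1=\mathbf WQ'-Q\hat{\mathbf W},\qquad E_2=Q^{\sf T}\mathbf W-\hat{\mathbf W}Q'^{\sf T},\qquad E_3=\mathbf W-Q\hat{\mathbf W}Q'^{\sf T}$$
satisfies $\|E_i\|^2\le CK\delta$ and $\|E_i\|_2\le C$.

**Lemma 8.** *The diagonal blocks $\tilde W_\ell$ of $\tilde W=\mathbf WQ_{T'}\mathbf GQ_T^{\sf T}\mathbf W$ satisfy*
$$\frac1K\sum_\ell\|\tilde W_\ell-W\|^j\le C\tau,\qquad1\le j\le d.$$

*Proof.* By (13),
$$\tilde W=(Q\hat{\mathbf W}+E_1')\,\mathbf G\,(\hat{\mathbf W}Q'^{\sf T}+E_2'),\qquad\|E_i'-E_i\|\le CL^2.$$
Let $e_\ell$ be the sum of the norms of block row $\ell$ of $E_1'$, block column $\ell$ of $E_2'$, and diagonal block $\ell$ of $E_3$. The bounds on the $E_i$, together with (11), give
$$\frac1K\sum_\ell e_\ell^{2j}\le C\delta+CL^{4j}/K\le C\delta.$$
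By construction, $\|G\|_2\le1/\tau$ and $\|\hat WG\hat W-\hat W\|_2\le\tau$. Also, $G\hat W$ and $\hat WG$ are orthogonal projections. Expanding $\tilde W$ therefore gives
$$\|\tilde W_\ell-W\|\le C(\tau+e_\ell+e_\ell^2/\tau)\le C(\tau+e_\ell^2/\tau).$$
The average of the $j$th powers is at most $C(\tau^j+\delta/\tau^j)\le C\tau$. ∎

#### B.2.3 The counts

By (2), for some functions $f,g$,
$$(SHS)_{ij}=\Phi(\pi(i))^{\sf T}\tilde W\Phi(\pi(j))+f(i)+g(j).\tag{16}$$

**Lemma 9.** *With the kernels in Step 4 of Algorithm 1, $|{\rm cum}(F)/K-{\rm cum}(F;X)|\le C\tau$.*

*Proof.* The quantity ${\rm cum}(F)$ is multilinear in the kernels. If every kernel is a product $f_e(x)g_e(y)$, then ${\rm cum}(F)$ is the product, over vertices, of the joint cumulant of the functions meeting there.

Both ends of a non-tree edge carry at least two half-edges. A joint cumulant of order at least two vanishes if one argument is constant. So on non-tree edges we may add or remove any function of a single endpoint. In particular, we may drop $f$ and $g$ from (16).

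Expand every remaining kernel into products of functions of single digits. The word of a uniform vertex has independent digits. So the cumulant at a vertex vanishes unless all its functions use the same digit. A tree edge uses the same digit at both ends, and the tree is spanning. All vertices must therefore use one common digit $\ell$.

It follows that ${\rm cum}(F)$ is a sum over $\ell$ of cumulant densities on $\mathbb Z_m$, with $X$ on the tree and $\phi^{\sf T}\tilde W_\ell\phi$ elsewhere. Each summand is a polynomial in $\tilde W_\ell$ of degree at most $d$, with bounded coefficients. At $W$ it equals ${\rm cum}(F;X)$, because $a$ and $b$ may be restored on non-tree edges. Lemma 8 completes the proof. ∎

To estimate ${\rm cum}(F)$, we estimate each $\hom(F^\sigma)$. The tree edges of $F$ form a forest in $F^\sigma$. On each other edge, substitute
$$(SHS)_{ij}=\mathbb E_{i',j'}\big[S_{ii'}\,N^2H_{i'j'}\,S_{j'j}\big].$$
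This replaces the edge by two pendant edges and a weight on their new leaves. So for a forest $F^*$ on $r=O(1)$ vertices,
$$\hom(F^\sigma)=N^{-r}\sum_{i_1,\dots,i_r}w(i_1,\dots,i_r)\prod_{e\in F^*}S_{i_{e^-}i_{e^+}}.$$
The weight $w$ is computed from $Y$. It is $\tilde O(1)$, since $|N^2H_{ij}|\le CK/(\epsilon^2\tau)$. Our estimate replaces $S$ by $Y'$ and restricts the sum to distinct indices.

Given $Y$, this estimate has bias $\tilde O(N^{-1/4})$. Two copies of $F^*$ with no common edge give independent terms. If they share $j\ge1$ edges, then they share at least $j+1$ vertices, because $F^*$ is a forest. There are $O(N^{2r-j-1})$ such pairs, each with covariance $\tilde O(N^j)$. The variance is therefore $\tilde O(1/N)$. By Chebyshev's inequality, with probability $1-O(N^{-1/2})$,
$$|\hat c_F-{\rm cum}(F)|\le N^{-1/5}\quad\text{for all }F\text{ in Step 4}.\tag{17}$$

#### B.2.4 Recovering the initiator

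Since $\tau\ge K^{-1/2}$, Lemma 9 and (17) give $|{\rm cum}(F;\hat X)-{\rm cum}(F;X)|\le C\tau$ for all connected $F$ with at most $d$ edges. The moment–cumulant formula reads $\hom(F)=\sum_\sigma{\rm cum}(F^\sigma)$, and ${\rm cum}$ is multiplicative over components. So the same bound holds for $\hom(F;\cdot)$, for all $F$ with at most $d$ edges.

These densities, together with the constants, span the $S_m$-invariant polynomials of degree at most $d$. Indeed, the $S_m$-average of a monomial is an injective homomorphism density. By inclusion–exclusion, this is a linear combination of the densities of quotient graphs.

Apply this to the invariant polynomial
$$g(Z)=\prod_{\omega\in S_m}\|Z^\omega-X\|^2.$$
It has degree $d$ and bounded coefficients, and $g(X)=0$. Hence
$${\rm dist}(\hat X,X)^d\le g(\hat X)-g(X)\le C\tau.$$
The failure events contribute $O(N^{-1/2})$ to the risk. This proves Theorem 1(ii). ∎

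### B.3 Proof of Theorem 3

Put $\xi=K^{-(1-2\beta)/4}$, so that $1/(\epsilon\sqrt K)\le\xi^2$ and $\delta\le\xi$. Exact maximization was used only in (15). It suffices to maximize $\|\hat W(T,T')\|$ up to $C\xi$, since the rest of Appendix B.2 then holds with $\xi$ in place of $\delta$.

For each $O$ in a $\xi$-net of the unit sphere, define
$$J_{ij}=\frac{Y_{ij}\,\Phi(i)^{\sf T}\mathbf O\Phi(j)}{nK},\qquad u_T=\frac{\mathbf 1_T}{\sqrt n}.$$
Then $u_T^{\sf T}Ju_{T'}$ is the statistic $\langle\hat W(T,T'),O\rangle$ without the centering of $\Phi$. Centering changes $V_T\mathbf OV_{T'}^{\sf T}$ by a matrix of rank at most two and spectral norm at most $CL/n$.

With probability $1-o(1)$, we have $\|Y-\mathbb EY\|_2\le CN$. The second-moment bound preceding (12) then gives $\|Y_{T\times T'}\|_2\le C(nL\sqrt K+N)$ for all $T,T'$. So the two statistics differ by at most $C(L^2/\sqrt K+\delta^2)\le C\delta$. It remains to maximize $u_T^{\sf T}Ju_{T'}$ up to $C\xi$.

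For uniform $(i,j)$, both $S_{ij}$ and $\Phi(i)^{\sf T}\mathbf O\Phi(j)$ are sums of $K$ independent bounded centered terms. Their fourth moments are $O(K^2)$, so $\|\mathbb EJ\|\le C/\epsilon$. Every row and column of $(\Phi(i)^{\sf T}\mathbf O\Phi(j))_{ij}$ has squared norm $O(NK)$. Lemma 3 therefore gives
$$\mathbb E\|J-\mathbb EJ\|_2\le\frac C{\epsilon\sqrt K}\le C\xi^2.$$
By Markov's inequality and linearity in $O$, with probability $1-O(\xi)$ we have $\|J-\mathbb EJ\|_2\le\xi$ for all unit $O$. On this event $\|J\|_2\le C/\epsilon$. Moreover, at most $C/(\epsilon\xi)^2\le CK^{1/2+\beta}$ singular values of $J$ exceed $2\xi$. If there are more, the algorithm returns zero.

Take an $\epsilon\xi$-net of the unit ball in the span of the corresponding right singular vectors. A grid provides one with $\exp(CK^{1/2+\beta}\log K)=N^{o(1)}$ points. For each net point $u$, let $T$ index the $n$ largest entries of $Ju$. Then let $T'$ index the $n$ largest entries of $J^{\sf T}u_T$.

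If $(T_*,T_*')$ is optimal, some net point satisfies $\|J(u-u_{T'_*})\|\le C\xi$. For that point,
$$u_T^{\sf T}Ju_{T'}\ge u_T^{\sf T}Ju_{T_*'}\ge u_T^{\sf T}Ju-C\xi\ge u_{T_*}^{\sf T}Ju-C\xi\ge u_{T_*}^{\sf T}Ju_{T_*'}-2C\xi.$$
Among all candidate pairs, keep the one with the largest $\|\hat W\|$. The remaining steps involve forests of bounded size and a net of size $K^{O(1)}$, so they take polynomial time. ∎

### B.4 Proof of Theorem 4

For the lower bound, apply Theorem 2 with $v=(1,-1)$ and $\lambda=c/K$. If $c$ is small, Pinsker's inequality shows that $\mathbb P_{X,\mu}$ is within total variation $1/2$ of the Erdős–Rényi law, which has parameter zero. Le Cam's bound gives $\mathcal R(s)\ge c'/K$.

For the upper bound, write $X_{uv}=W\phi(u)\phi(v)+a\phi(u)+b\phi(v)$, where $\phi=\pm1$ and $W,a,b$ are scalars. Renaming the symbols fixes $W$ and negates $(a,b)$.

For every $\pi$, we have ${\rm tr}\,S=NKW$. With $Y'$ from Appendix B.2.1, the estimate ${\rm tr}\,Y'/(NK)$ of $W$ has bias $O(N^{-1/4})$ and variance $O(K^{-2})$.

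The three orientations of the two-edge path have densities $Ka^2$, $Kab$ and $Kb^2$ in $S$. The forest counts of Appendix B.2.3, with weight one, estimate them within $N^{-1/5}$ with probability $1-O(N^{-1/2})$. No scan is needed for this. These three numbers determine $\pm(a,b)$ within $CN^{-1/10}$. Projecting the resulting estimate onto $\mathcal X$ gives risk $O(1/K)$. ∎
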